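\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat{\section}[hang]{\large\scshape}{\thesection.}{1em}{}
\newtheoremstyle{sc}{0.3cm}{0.3cm}{\itshape}{}{\scshape}{:}{0.5em}{}
\theoremstyle{sc}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\renewcommand{\theAssumption}{\Alph{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Op}{\mathcal{O}_{\rm p}}
\newcommand{\op}{o_{\rm p}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ts}{\theta^{*}}
\newcommand{\tc}{\theta^{\circ}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\ave}{ave}

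\begin{document}

\begin{center}
{\huge\textsc{On the Number of Simulations Needed by\\[4pt] Indirect Inference in High Dimensions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{0.4cm}

\begin{quote}
\footnotesize
\textsc{Abstract:} The Just identified Indirect inference Estimator (JIE) matches an auxiliary estimator to its average over $H$ samples simulated from fixed seeds. In fixed dimension it is asymptotically normal for every $H$. When the dimension $p$ grows with the sample size $n$, the result of Guerrier, Karemera, Orso and Victoria-Feser asks for $H$ of order $p^4$ and for a differentiable simulator, which excludes discrete data. We determine, up to a factor $\log^2 n$, the range of $(n,p,H)$ in which linear contrasts of the JIE are asymptotically normal and correctly centered. The auxiliary estimator is a smooth function of averages of independent observations, and the simulator may be discontinuous. The conditions are $H\gg p/\sqrt n$ together with $p\ll n^{3/4}$ if the auxiliary estimator is consistent and has a regular bias, or with $p\ll n^{1/2}$ in general. An explicit model shows that each of the three thresholds is sharp. In logistic regression with a fixed design, the Iterative Bootstrap (IB) therefore gives efficient inference almost up to $p=n^{3/4}$, after a logarithmic number of steps. The main difficulty is that the estimator adapts to the seeds. We control this effect by showing that every approximate solution is close to the output of a noisy IB that is differentially private with respect to the seeds.
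\end{quote}

\section{Introduction}

When the number of parameters $p$ grows with the sample size $n$, the bias of the Maximum Likelihood Estimator (MLE) in a given direction can be of order $p/n$. It is then comparable to the standard error once $p$ reaches $\sqrt n$ (see \citealp{Po88}, and \citealp{SC19} for logistic regression with $p$ proportional to $n$). Indirect inference \citep{GMR93} offers a correction that needs no analytical work: one looks for the parameter at which an auxiliary estimator, averaged over $H$ simulated samples, equals its observed value. The result is the Just identified Indirect inference Estimator (JIE). It can be computed with the Iterative Bootstrap (IB) of \citet{Ku95}; see \citet{GDMV19}.

The same random seeds are used at all trial values of the parameter. For fixed $p$, the theory that goes back to \citet{Mc89} and \citet{PP89} shows that this only multiplies the asymptotic variance by $1+1/H$, even if the simulated data jump as the parameter moves. Higher-order effects of a finite $H$ are studied for fixed $p$ by \citet{GRT00} and \citet{KS17}. Algorithms for discontinuous simulators are given by \citet{BDKS18} and \citet{Fo23}.

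The study of the JIE for growing $p$ was begun by \citet{GKOV18}. Their Gaussian approximation has an error term proportional to $p^2/\sqrt H$, so that it calls for $H$ of order $p^4$, and they leave open whether this is needed. It also assumes that the simulation error is differentiable in the parameter, which fails for discrete data. \citet{ZMO22} consider $H=\infty$, under assumptions on the order of the bias and on the limit law of the auxiliary estimator. The theory of non-smooth estimating equations does not fill the gap. It requires $p^3/n\to0$ up to logarithms \citep{We89,HS00}, or $p^{8/3}/n\to0$ for smoothed quantile regression \citep{HPTZ23}. It thus stops before $p\asymp\sqrt n$, which is where bias correction starts to matter. Beyond that point, the jackknife is known to work up to $p\approx n^{2/3}$ \citep{LSMDW24}, and corrections of higher order go further for smooth functionals \citep{Ko22,CK26}. These estimators do not solve an equation with fixed seeds.

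In this paper we find when the JIE is asymptotically normal. Up to logarithmic factors, the answer is
\[
\begin{array}{ll}
p\ll n^{3/4}\ \text{ and }\ H\gg p/\sqrt n &\quad\text{for a consistent auxiliary estimator with a regular bias,}\\[2pt]
p\ll n^{1/2}\ \text{ and any } H\ge1 &\quad\text{for a possibly inconsistent auxiliary estimator.}
\end{array}
\]
Theorem \ref{thm:normal} proves that these conditions are sufficient. It applies to every approximate solution of the matching equation, and the simulator need not be continuous or monotone. Theorem \ref{thm:sharp} shows that they are necessary in one model with a smooth simulator. Discontinuities therefore cost at most logarithmic factors. The same model shows that the exact unbiasedness for finite $H$ stated by \citet{GKOV18} does not hold.

The proof compares the JIE with a randomized IB whose law hardly changes when one seed is changed. That this property, differential privacy, limits overfitting was shown by \citet{DFH15} and \citet{BNS16}. Noisy iterations are a standard way to obtain it \citep{DR14,ABL23}. We also use the double centering argument from the study of stable estimators \citep[see][]{CSA22}. The new step is a local bound (Lemma \ref{lem:dec}), in which the overfitting is at most the $L^1$ distance between two independent runs of the algorithm. The noise is used only in the proof.

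Section \ref{sec:setting} gives the setting and Section \ref{sec:prop} the general results. Section \ref{sec:logit} verifies the assumptions for discontinuous simulators and for logistic regression. Section \ref{sec:concl} concludes, and the proofs are in the appendices.

\section{General setting}\label{sec:setting}

A sample of size $n$ is generated from a parameter $\theta\in\Theta\subset\R^p$ and a seed $\omega$ that has $n$ independent components. The auxiliary estimator computed on this sample is $\hat\pi(\theta,\omega)\in\R^p$. Let $\omega_h=(\omega_{h1},\dots,\omega_{hn})$, $h=0,\dots,H$, be independent copies of $\omega$. We observe $\hat\pi_0\equiv\hat\pi(\theta_0,\omega_0)$. Writing $\ave_h$ for $H^{-1}\sum_{h=1}^H$, we set
\[
\pi(\theta)\equiv\E[\hat\pi(\theta,\omega)],\qquad
\bar\pi(\theta)\equiv\ave_h\hat\pi(\theta,\omega_h),\qquad
\bar v(\theta)\equiv\bar\pi(\theta)-\pi(\theta),\qquad
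e(\theta)\equiv\nm{\hat\pi_0-\bar\pi(\theta)}.
\]
Here $\nm\cdot$ is the Euclidean or operator norm. With discrete data $\bar\pi$ is piecewise constant, so a zero of $e$ may fail to exist or to be unique. Following \citet{PP89}, we call \emph{JIE} any $\Theta$-valued statistic $\hat\theta$ such that $e(\hat\theta)=\op(n^{-1/2})$. The IB sequence starts at any point of $\Theta$ and is given by
\begin{equation}\label{eq:IB}
\tilde\theta^{(k)}\equiv\Pi_\Theta\big[\tilde\theta^{(k-1)}+\hat\pi_0-\bar\pi(\tilde\theta^{(k-1)})\big],
\end{equation}
where $\Pi$ denotes projection on a closed convex set.

We consider auxiliary estimators of the form
\[
\hat\pi(\theta,\omega_h)=\Psi(S_h(\theta)),\qquad S_h(\theta)\equiv\frac1n\sum_{i=1}^n s_i(\theta,\omega_{hi})\in\R^q .
\]
This covers moment estimators and likelihood estimators in auxiliary exponential families. The functions $s_i$ may depend on fixed covariates and may be discontinuous in $\theta$. With $D$ denoting the Jacobian, we write
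\[
m\equiv\E[S_h],\qquad W_h\equiv S_h-m,\qquad \bar W\equiv\ave_hW_h,\qquad \pi_\infty\equiv\Psi\circ m,\qquad J\equiv D\pi_\infty .
\]
We call the auxiliary estimator \emph{consistent} if $\pi_\infty(\theta)=\theta$ on $\Theta$.

All quantities may depend on $n$, except for a constant $K\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $K$. Inequalities are meant for $n$ large, and suprema are assumed to be measurable. The rates are expressed through
\[
L\equiv\log n,\qquad N\equiv nH,\qquad a\equiv\frac{pL^2}{n},\qquad b\equiv\frac{pL^2}{N},\qquad r\equiv b+a^2 .
\]
Throughout, $q\le Kp$ and $H\le n^K$. Except in Theorem \ref{thm:sharp}, we also assume that $a\le n^{-1/4}$.

\section{Properties of the JIE with Fixed Seeds}\label{sec:prop}

We first ask how accurately the matching equation can be solved (Section \ref{sec:IB}). We then expand the error due to simulation (Section \ref{sec:err}) and deduce the main results (Section \ref{sec:main}). As in \citet{GKOV18}, the letters A to D refer to the parameter space and to the mean, the random part and the bias of the auxiliary estimator.

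\subsection{Accuracy of the Iterative Bootstrap}\label{sec:IB}

\begin{Assumption}\label{A}
The set $\Theta$ is convex and compact, has diameter at most $K$, and contains the ball of radius $1/K$ centered at $\theta_0$.
\end{Assumption}

We denote by $\Theta_0$ the ball of radius $1/(2K)$ centered at $\theta_0$.

\begin{Assumption}\label{B}
The statistic $S_h$ takes its values in a closed convex set $\cS$. The Jacobians $D\Psi$ on $\cS$ and $Dm$ on $\Theta$ are bounded by $K$ and have modulus of continuity $K\varpi$, where $\varpi(x)\equiv x+\min(a,x/\sqrt a)$. Moreover, $\nm{\pi_\infty(\theta)-\pi_\infty(\theta')}\ge\nm{\theta-\theta'}/K$ on $\Theta$.
\end{Assumption}

Lipschitz Jacobians have this modulus. The second term of $\varpi$ is there to cover regression designs with $p>n^{2/3}$. The last requirement is an identification condition.

\begin{Assumption}\label{C}
For all $\theta,\theta'\in\Theta$, with $x\equiv\nm{\theta-\theta'}$, and for all unit vectors $w\in\R^q$:
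\begin{enumerate}
\item $\nm{s_i(\theta,\cdot)}\le K\sqrt{pL}$ and $n^{-1}\sum_i\E[(w^Ts_i(\theta))^2]\le K$.
\item $n^{-1}\sum_i\E|w^T\{s_i(\theta)-s_i(\theta')\}|\le Kx$ and $n^{-1}\sum_i\E|w^T\{s_i(\theta)-s_i(\theta')\}|^2\le K(x+a)$.
\item On an event $\cE$ determined by $\omega_1,\dots,\omega_H$, with $\Pr(\cE)\ge1-K/N^2$, we have simultaneously for all $\theta,\theta'$ and $h\ge1$
\begin{gather*}
\nm{W_h(\theta)}\le K\sqrt a,\qquad \nm{W_h(\theta)-W_h(\theta')}\le K(x+a),\qquad
\nm{\bar W(\theta)-\bar W(\theta')}\le K\sqrt{b(x+b)},\\
\ave_h\nm{W_h(\theta)-W_h(\theta')}\le K\sqrt{a(x+b)}+KL(x+b).
\end{gather*}
\end{enumerate}
\end{Assumption}

The second part allows a simulated observation to jump, with a probability proportional to the change in the parameter. The third part is a stochastic equicontinuity condition. It follows from Bernstein's inequality and a union bound for the simulators of Proposition \ref{prop:verify}.

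\begin{Proposition}\label{prop:IB}
Under Assumptions \ref{A}, \ref{B} and \ref{C}, the following hold on $\cE$.
\begin{enumerate}
\item $\nm{\theta-\theta'}\le C\{e(\theta)+e(\theta')+r\}$ for all $\theta,\theta'\in\Theta$.
\item $\inf_\Theta e\le\nm{\hat\pi_0-\pi(\ts)}+Cr$ for all $\ts\in\Theta_0$.
\item If $\theta\mapsto\pi_\infty(\theta)-\theta$ is $(1-1/K)$-Lipschitz, then $e(\tilde\theta^{(k)})\le C(\inf_\Theta e+r)$ for all $k\ge CL$.
\end{enumerate}
\end{Proposition}

The proof is in Appendix \ref{app:IB}. The matching equation thus determines $\theta$ to within a distance of order $r$, and the IB reaches this accuracy in $\cO(\log n)$ steps.

\subsection{The Simulation Error}\label{sec:err}

Let $\ts$ be the estimator that would be obtained with $H=\infty$. To compare $\hat\theta$ with $\ts$, one has to replace $\bar W(\hat\theta)$ by $\bar W(\ts)$. The classical argument bounds the difference by its supremum over a ball of radius $\sqrt b$. This gives $b^{3/4}$ and leads to the condition $H\gg p/n^{1/3}$. The next lemma allows us to avoid this supremum. We write $Q(f)$ for $\int f\,dQ$.

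\begin{Lemma}\label{lem:dec}
Let $Z=(Z_1,\dots,Z_N)$ have independent components and let $\eta\in[0,1]$. Let $Q_z$ be a Markov kernel such that $Q_z(A)\le2Q_{z'}(A)+\eta$ for all sets $A$ whenever $z$ and $z'$ differ in one component. Let $|F_k(o,Z_k)|\le M$ and $\E[F_k(o,Z_k)]=0$ for every $o$, and put
\[
\mathcal D(o,o')\equiv\frac1N\sum_k\E|F_k(o,Z_k)-F_k(o',Z_k)|,\qquad \mathcal V(o)\equiv\frac1N\sum_k\E[F_k(o,Z_k)^2].
\]
If, given $Z$, the variables $O$ and $O'$ are independent with law $Q_Z$, then for a universal constant $C$
\[
\E\bigg[\Big\{\frac1N\sum_kQ_Z\big(F_k(\cdot,Z_k)\big)\Big\}^2\bigg]\le C\Big\{\E[\mathcal D(O,O')^2]+\frac{\E[\mathcal V(O)]}{N}+M^2\eta\Big\}.
\]
\end{Lemma}

The proof is in Appendix \ref{app:dec}. It matters that $\mathcal D$ is an $L^1$ distance. For a discontinuous simulator it is proportional to the distance between the parameters, while the $L^2$ distance is proportional to its square root.

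For a unit vector $u\in\R^p$, let $\lambda(\theta)\equiv D\Psi(m(\theta))^TJ(\theta)^{-T}u$.

\begin{Proposition}\label{prop:err}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold, and let $\ts\in\Theta_0$ and the unit vector $u$ be non-random. There is a random variable $R$, of order $\Op(r+r^{1/4}N^{-1/2})$ uniformly in $(\ts,u)$, such that on $\cE$
\[
\big|u^T(\theta-\ts)+\lambda(\ts)^T\bar W(\ts)\big|\le C\nm{\bar\pi(\theta)-\pi(\ts)}+R\qquad\text{for all }\theta\in\Theta .
\]
\end{Proposition}

The proof is in Appendix \ref{app:err}.

\subsection{Main Results}\label{sec:main}

To go beyond $p\asymp\sqrt n$ we need some regularity of the bias $d(\theta)\equiv\pi(\theta)-\theta$. Let $\delta\equiv D\Psi(m(\theta_0))W_0(\theta_0)$ be the linear part of the error of $\hat\pi_0$.

\begin{Assumption}\label{D}
The auxiliary estimator is consistent, $\nm{d(\theta)-d(\theta')}\le Ka(\nm{\theta-\theta'}+a)$ on $\Theta$, and $u^T\{d(\theta_0+\delta)-d(\theta_0)\}=\Op(a^2+an^{-1/2})$.
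\end{Assumption}

\begin{Remark}\label{rem:D}
For a consistent auxiliary estimator, Assumption \ref{D} follows from the usual expansion $d(\theta)=(p/n)\,d_1(\theta)+\cO(a^2)$, where $d_1$ has a bounded and Lipschitz Jacobian. Suppose, for example, that $\Psi$ has bounded derivatives of orders one to four, and that $m$ and $\Sigma\equiv n\var(W_0)$ have bounded derivatives of orders one and two, all in operator norm. Then Taylor's formula gives this expansion with $d_1=D^2\Psi(m)[\Sigma]/(2p)$. Indeed, the cubic term has mean $\cO(p\sqrt{pL}/n^2)$ and $\E\nm{W_0}^4\le Ca^2$.
\end{Remark}

Let $\sigma_u^2\equiv n\var\{\lambda(\theta_0)^TW_0(\theta_0)\}$.

\begin{Theorem}\label{thm:normal}
Let Assumptions \ref{A}, \ref{B} and \ref{C} hold, and let $u$ be a unit vector with $\sigma_u\ge1/K$. Suppose that
\[
p\log^2n=o(H\sqrt n)
\]
and that either {\rm(i)} $p=o(n^{1/2})$, or {\rm(ii)} Assumption \ref{D} holds and $p\log^2n=o(n^{3/4})$. Then a JIE exists, and every JIE satisfies $\nm{\hat\theta-\theta_0}=\op(1)$ and
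\begin{equation}\label{eq:clt}
\frac{\sqrt n\,u^T(\hat\theta-\theta_0)}{\sigma_u\sqrt{1+1/H}}\xrightarrow{d}\mathcal N(0,1).
\end{equation}
Under the condition of Proposition \ref{prop:IB}.3, which is automatic in case {\rm(ii)}, $\tilde\theta^{(k)}$ is a JIE for every $k\ge C\log n$.
\end{Theorem}

The proof is in Appendix \ref{app:normal}. In particular, one simulated sample is enough when $p\log^2n=o(\sqrt n)$. For $p=n^{0.7}$ the theorem asks for little more than $n^{0.2}$ simulated samples, whereas $p^4=n^{2.8}$.

A single model shows that the three thresholds are sharp. Let $\theta=(\alpha,\gamma)\in\R\times\R^{p-1}$, let $\Theta$ be the unit ball, and take $\theta_0=0$ and $u=(1,0,\dots,0)^T$. The $i$-th component of the seed is $(\varepsilon_i,\xi_i,\zeta_i)\in\R\times\R^{p-1}\times\R^{p-1}$. Its coordinates are independent and follow a fixed bounded law with mean zero and variance one. Put
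\[
s_i(\theta)\equiv(\alpha+\varepsilon_i-\gamma^T\xi_i,\ \gamma+\xi_i,\ \zeta_i),\qquad \Psi(t_0,t,t')\equiv(t_0+\phi(t,t'),\ t).
\]
Given a smooth compactly supported $\chi$ with $\chi(x)=x$ on $[0,9]$, we take $\phi$ to be
\[
\phi_1(t,t')\equiv\chi(\nm t^2)\qquad\text{or}\qquad\phi_2(t,t')\equiv\chi(\nm t^2)\,\chi(\nm{t'}^2).
\]

\begin{Theorem}\label{thm:sharp}
Let $p\ge2$ and $a\to0$. This model satisfies Assumptions \ref{A}, \ref{B} and \ref{C}, and with $\phi_2$ it also satisfies Assumption \ref{D}. With probability tending to one, $e$ has a unique zero $\hat\theta$ in $\Theta$. The limit \eqref{eq:clt} holds with $u^T(\hat\theta-\theta_0)+\beta_n$ in place of $u^T(\hat\theta-\theta_0)$, where
\[
\beta_n=\frac{p-1}{n}\quad\text{for }\phi_1,\qquad
\beta_n=\frac{p-1}{nH}+\Big(1-\frac1H\Big)\Big(\frac{p-1}{n}\Big)^2\quad\text{for }\phi_2 .
\]
Hence \eqref{eq:clt} holds for $\phi_1$ if and only if $p=o(n^{1/2})$. It holds for $\phi_2$ if and only if $p=o(H\sqrt n)$ and $p=o(n^{3/4})$.
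\end{Theorem}

The proof is in Appendix \ref{app:sharp}.

\begin{Remark}
With $\phi=0$ the auxiliary estimator is exactly unbiased, and \eqref{eq:exact} below gives $\E[\hat\alpha]=-(p-1)/(nH)$ for all $n$ and $H$. If $\Theta$ is enlarged to contain the solution, which is bounded, the hypotheses of Proposition 2 of \citet{GKOV18} hold. That proposition asserts exact unbiasedness, so it fails for finite $H$. Its proof treats $\bar v(\hat\theta)$ as centered, although $\hat\theta$ depends on the seeds.
\end{Remark}

\begin{Remark}\label{rem:one}
The condition on $H$ comes from reusing the seeds. In case {\rm(ii)}, the first IB iterate started at $\hat\pi_0$, which is the ordinary bootstrap bias correction, satisfies \eqref{eq:clt} for every $H\ge1$ (see Appendix \ref{app:normal}). When $H\lesssim p/\sqrt n$, solving the matching equation can therefore destroy a property that the first step had.
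\end{Remark}

\section{Discontinuous Simulators and the Logistic Regression Model}\label{sec:logit}

\subsection{Discontinuous simulators}

As in \citet{Mc89}, let $s_i(\theta)=z_i\,y_i(\theta)$, where $z_i\in\R^q$ is an instrument and $y_i(\theta)\in[0,1]$ is a simulated response. For fixed covariates we use the condition
\begin{equation}\label{eq:X}
\sum_{i\in I}(w^Tz_i)^2\le K\{p+|I|\log({\rm e}n/|I|)\}\qquad\text{for all unit }w\text{ and all nonempty }I\subset\{1,\dots,n\}.
\end{equation}
Independent sub-Gaussian rows satisfy it, for a suitable $K$, with probability tending to one (see Appendix \ref{app:verify}).

\begin{Proposition}\label{prop:verify}
Under Assumption \ref{A}, Assumption \ref{C} holds, with a larger $K$, in each of the following cases.
\begin{enumerate}
\item The instrument $z_i$ is part of the seed and $\nm{z_i}^2\le KpL$. For all unit $w$, all $\theta,\theta'$ and all $\epsilon>0$,
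\begin{gather*}
\E\exp\{(w^Tz_i)^2/K\}\le2,\qquad \E\big[\{1+(w^Tz_i)^2\}|y_i(\theta)-y_i(\theta')|\big]\le K\nm{\theta-\theta'},\\
\E\sup\nolimits_{\nm{\theta''-\theta}\le\epsilon}|y_i(\theta'')-y_i(\theta)|\le n^K\epsilon .
\end{gather*}
\item The vectors $z_i\in\R^q$ and $x_i\in\R^p$ are fixed, and both families satisfy \eqref{eq:X}. The response is $y_i(\theta)=1\{U_i\le\mu(x_i^T\theta)\}$, where the seed $U_i$ is uniform on $[0,1]$ and $\mu:\R\to[0,1]$ is $K$-Lipschitz.
\end{enumerate}
\end{Proposition}

The first case puts no structure on the discontinuities. Assumption \ref{C} is also preserved under sums of a bounded number of such terms, as needed for responses with several categories.

\subsection{Logistic regression}

Let $\mu(t)={\rm e}^t/(1+{\rm e}^t)$ and $z_i=x_i$ in the second case. Let $\nm{\theta_0}\le K$, and let $\Theta$ be the ball of radius $K+1$ centered at zero. The average Fisher information is $\cI(\theta)\equiv n^{-1}\sum_i\mu'(x_i^T\theta)x_ix_i^T$. The auxiliary estimator minimizes
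\[
\beta\mapsto\frac1n\sum_{i=1}^n\big\{\log(1+{\rm e}^{x_i^T\beta})-y_ix_i^T\beta\big\}+P(\beta),\qquad P(\beta)\equiv\{\nm\beta^2-(K+2)^2\}_+^3 .
\]
It is finite under separation, and it equals the MLE whenever the MLE has norm at most $K+2$.

\begin{Theorem}\label{thm:logit}
Suppose that the fixed design satisfies \eqref{eq:X} and that the smallest eigenvalue of $n^{-1}\sum_ix_ix_i^T$ is at least $1/K$. Suppose also that $p\log^2n=o(n^{3/4})$ and $p\log^2n=o(H\sqrt n)$. Let $\hat\theta$ be any JIE, for example $\tilde\theta^{(k)}$ with $k\ge C\log n$. Then, for every sequence of unit vectors $u$,
\[
\frac{\sqrt n\,u^T(\hat\theta-\theta_0)}{\{(1+1/H)\,u^T\cI(\hat\theta)^{-1}u\}^{1/2}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{Theorem}

The proof is in Appendix \ref{app:logit}. The result is conditional on the design and assumes no sparsity. If $H\to\infty$, the asymptotic variance is the Cram\'er--Rao bound.

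\section{Conclusions}\label{sec:concl}

Holding the seeds fixed shifts a contrast of the JIE by at most $p/(nH)$, up to logarithms and terms of order $(p/n)^2$, whether or not the simulator is continuous. A shift of this size does occur. The number of simulated samples should therefore be large compared with $p/\sqrt n$. With such an $H$ and a consistent auxiliary estimator with a regular bias, Gaussian inference extends from $p\ll n^{1/2}$ to $p\ll n^{3/4}$.

The results have three limits. A factor $\log^2n$ separates the sufficient conditions from the necessary ones. Necessity is proved for the JIE over the class of models considered, and not for each model or for other estimators. Finally, the observations are independent, so dynamic simulators are not covered.

\appendix
\numberwithin{equation}{section}
\begin{center}\Large\textsc{Appendices}\end{center}

\noindent We use the inequalities of Bernstein, Hoeffding and Efron--Stein in their standard forms \citep{BLM13}. Assumptions \ref{B} and \ref{C} give $\E\nm{W_h(\theta)}^2\le Cp/n$, and hence $\E\nm{\bar v(\theta)}^2\le Cp/N$. They also show that the first-order Taylor remainders of $\Psi$, $m$ and $\pi_\infty$ over a step of length $x$ are at most $Cx(x+a)$. Note that $r\ge1/N$.

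\section{Proof of Proposition \ref{prop:IB}}\label{app:IB}

We work on $\cE$ and write $\Delta f\equiv f(\theta)-f(\theta')$ and $x\equiv\nm{\theta-\theta'}$. Since $\sqrt aL\to0$, Assumption \ref{C}.3 gives, for each fixed $\epsilon\in(0,1)$,
\begin{equation}\label{eq:A1}
\nm{\Delta\bar W}+\sqrt a\,\ave_h\nm{\Delta W_h}\le\epsilon x+Cr/\epsilon .
\end{equation}
Let $B_h$ and $B$ be the averages of $D\Psi$ over the segments $[S_h(\theta'),S_h(\theta)]$ and $[m(\theta'),m(\theta)]$. Then $\nm{B_h-B}\le C\sqrt a$ and
\[
\Delta\bar\pi-\Delta\pi_\infty=B\,\Delta\bar W+\ave_h(B_h-B)(\Delta m+\Delta W_h).
\]
By \eqref{eq:A1} with $\epsilon$ small,
\begin{equation}\label{eq:A2}
\nm{\Delta\bar\pi-\Delta\pi_\infty}\le x/(4K)+Cr .
\end{equation}
As $\nm{\Delta\pi_\infty}\ge x/K$, we obtain $x\le C(\nm{\Delta\bar\pi}+r)$, which proves part 1.

For part 3, fix $\theta\in\Theta$. By \eqref{eq:IB} and \eqref{eq:A2},
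\[
\nm{\tilde\theta^{(k)}-\theta}\le\{1-3/(4K)\}\nm{\tilde\theta^{(k-1)}-\theta}+e(\theta)+Cr .
\]
Thus $\nm{\tilde\theta^{(k)}-\theta}\le C\{e(\theta)+r\}$ for $k\ge CL$, and \eqref{eq:A2} gives the same bound for $e(\tilde\theta^{(k)})$.

For part 2, put $G(\theta)\equiv\bar\pi(\theta)-\pi(\ts)$ and $T(\theta)\equiv\theta-J(\ts)^{-1}G(\theta)$. We have $\nm{J(\ts)^{-1}}\le K$. Let $\mathbb B\subset\Theta$ be a ball centered at $\ts$, with a constant radius so small that $\nm{I_p-J(\ts)^{-1}J(\theta)}\le1/4$ on $\mathbb B$. By \eqref{eq:A2},
\begin{equation}\label{eq:A3}
\nm{T(\theta)-T(\theta')}\le\tfrac12\nm{\theta-\theta'}+Cr\qquad\text{for }\theta,\theta'\in\mathbb B .
\end{equation}
Since $\nm{G(\ts)}\le C\sqrt a$, the map $T$ sends $\mathbb B$ into itself. Let $k_0\equiv\lceil\log_2N\rceil$ and $\tc\equiv(\Pi_{\mathbb B}\circ T)^{k_0}(\ts)$, which is also defined outside $\cE$. Applying \eqref{eq:A3} to successive iterates gives $\nm{T(\tc)-\tc}\le C2^{-k_0}+Cr\le Cr$. Therefore, on $\cE$,
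\begin{equation}\label{eq:A4}
\nm{G(\tc)}\le Cr,\qquad \nm{\theta-\tc}\le C\{\nm{G(\theta)}+r\}\quad\text{for all }\theta\in\Theta .
\end{equation}
The first inequality proves part 2. \hfill\qedsymbol

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

Write $F_k$ for $F_k(\cdot,Z_k)$ and $\E_k$ for integration over $Z_k$. Let $Q_k\equiv\E_kQ_Z$ and $Q_{kl}\equiv\E_k\E_lQ_Z$. Then
\[
\sum_kQ_Z(F_k)=\sum_kf_k+\sum_kg_k,\qquad f_k\equiv(Q_Z-Q_k)(F_k),\qquad g_k\equiv Q_k(F_k).
\]
We bound the second moments of the two sums separately.

Fix $k\ne l$. We have $\E_kg_k=0$ and $\E_lg_k=Q_{kl}(F_k)$, and likewise with $k$ and $l$ exchanged. Hence
\[
\E[g_kg_l]=\E[(g_k-\E_lg_k)(g_l-\E_kg_l)]=\E\big[(Q_k-Q_{kl})(F_k)\,(Q_l-Q_{kl})(F_l)\big].
\]
Let $Z'$ be $Z$ with components $k$ and $l$ replaced by independent copies, and let $\nu\equiv Q_{Z'}$. Each of $Q_Z,Q_k,Q_l,Q_{kl}$ is at most $4\nu+3\eta$ on every set. If $P_1$ and $P_2$ are two of these probability measures and $j\in\{k,l\}$, then
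\[
|(P_1-P_2)(F_j)|\le(P_1+P_2)\big(|F_j-\nu(F_j)|\big)\le8\alpha_j+12M\eta,\qquad
\alpha_j\equiv\iint|F_j(o)-F_j(o')|\,\nu(do)\,\nu(do').
\]
Therefore $|\E[f_kf_l]|+|\E[g_kg_l]|\le C\{\E[\alpha_k\alpha_l]+M^2\eta\}$.

The variables $Z_k$, $Z_l$ and $Z'$ are independent, and $Z'$ has the law of $Z$. It follows that
\[
\E[\alpha_k\alpha_l]=\E[\bar\alpha_k(Z)\bar\alpha_l(Z)],\qquad
\bar\alpha_j(z)\equiv\iint\E|F_j(o,Z_j)-F_j(o',Z_j)|\,Q_z(do)\,Q_z(do').
\]
The sum of these terms over $k\neq l$ is at most $\E[\{\sum_j\bar\alpha_j(Z)\}^2]$, which is at most $N^2\E[\mathcal D(O,O')^2]$ by Jensen's inequality.

For the diagonal terms, replace only component $k$ in the definition of $\nu$. Jensen's inequality gives $f_k^2+g_k^2\le C\{\nu(F_k^2)+M^2\eta\}$. As $\nu$ is independent of $Z_k$, the expectations of the terms $\nu(F_k^2)$ sum to $N\E[\mathcal V(O)]$. \hfill\qedsymbol

\section{Proof of Proposition \ref{prop:err}}\label{app:err}

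We keep the notation of Appendix \ref{app:IB}. By \eqref{eq:A4} it is enough to treat $\theta=\tc$. Put $\Delta\equiv\tc-\ts$. Since $G(\ts)=\bar v(\ts)$ and $\Pr(\cE^c)\le Cr^2$, \eqref{eq:A4} gives
\begin{equation}\label{eq:C0}
\E\nm\Delta^2\le Cr .
\end{equation}

\emph{Step 1: linearization at a fixed point.} We claim that, for non-random $\theta\in\Theta$ and $\nm w\le C$,
\begin{equation}\label{eq:C1}
\var\big[w^T\{\Psi(S_h(\theta))-D\Psi(m(\theta))S_h(\theta)\}\big]\le Ca/n .
\end{equation}
Let $V$ be the variable in brackets and let $g\equiv\{D\Psi(S_h(\theta))-D\Psi(m(\theta))\}^Tw$, so that $\E\nm g^2\le Ca$. Replace $\omega_{hi}$ by an independent copy, and denote the new values of $V$, $g$ and $s_i$ by $V^{(i)}$, $g^{(i)}$ and $s_i'$. This moves $S_h$ by at most $C\sqrt{pL}/n$, and $\sqrt{pL}\,\varpi(C\sqrt{pL}/n)\le C\sqrt a$. Hence
\[
n|V-V^{(i)}|\le|s_i^Tg^{(i)}|+|g^Ts_i'|+C\sqrt a .
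\]
The first two terms on the right have the same law. As $g$ is independent of $s_i'$, we have $\sum_i\E[(g^Ts_i')^2]\le Kn\,\E\nm g^2$. The Efron--Stein inequality now gives \eqref{eq:C1}.

\emph{Step 2: expansion of the equation.} Let $A_h\equiv D\Psi(S_h(\ts))$, $A\equiv\E[A_h]$, $\bar A\equiv\ave_hA_h$ and $\tilde J\equiv A\,Dm(\ts)$. Then $\nm{\tilde J-J(\ts)}\le C\sqrt a$, so $w\equiv\tilde J^{-T}u$ is within $C\sqrt a$ of $J(\ts)^{-T}u$. On $\cE$ we have $\nm{S_h(\tc)-S_h(\ts)}\le C(\nm\Delta+a)$. Expanding $\Psi$ and $m$ gives
\[
G(\tc)=\bar v(\ts)+\tilde J\Delta+(\bar A-A)Dm(\ts)\Delta+\ave_hA_h\{W_h(\tc)-W_h(\ts)\}+\cO(\nm\Delta^2+a^2).
\]
The $A_h$ are independent, so $\E\nm{(\bar A-A)^Tw}^2\le Ca/H=Cb$. Multiplying by $w^T$ and using \eqref{eq:A4}, \eqref{eq:C0} and \eqref{eq:C1}, we get
\begin{equation}\label{eq:C2}
u^T\Delta+\lambda(\ts)^T\bar W(\ts)=-U+\Op\big(r+\sqrt{a/N}\big),\qquad U\equiv\ave_hw^TA_h\{W_h(\tc)-W_h(\ts)\}.
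\end{equation}
Since $a\le\sqrt r$, it remains to bound $U$.

\emph{Step 3: a noisy IB.} Let $Z$ collect the $N$ components $\omega_{hi}$ with $h\ge1$. Let $\xi_k\in\R^p$ and $\xi_h'\in\R^q$ be standard Gaussian vectors, independent of each other and of $Z$. Put $\tau\equiv C_0\sqrt p\,L/N$ and $\tau_k\equiv(3/2)^{k_0-k}\tau$. Define
\[
\vartheta_0\equiv\ts,\qquad\vartheta_k\equiv\Pi_{\mathbb B}[T(\vartheta_{k-1})+\tau_k\xi_k],\qquad t_h\equiv\Pi_\cS[S_h(\ts)+H\tau\xi_h'] .
\]
Let $\vartheta\equiv\vartheta_{k_0}$, and let $Q_Z$ be the law of $O\equiv(\vartheta,t_1,\dots,t_H)$ given $Z$.

Let $z$ and $z'$ differ in one component. This changes $T(\theta)$ by at most $C\sqrt{pL}/N$, for every $\theta$. It changes only one of the $S_h(\ts)$, by at most $C\sqrt{pL}/n$. Consider the sequence of noisy vectors before projection, of which $O$ is a fixed function. Under $z$, its log-likelihood ratio with respect to $z'$ is $\sum_j(g_j^T\xi_j''+\nm{g_j}^2/2)$. Here $\xi_j''$ runs through the Gaussian vectors, and $g_j$ is the standardized difference between the two conditional means. The $g_j$ are predictable, and
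\[
\sum_j\nm{g_j}^2\le\kappa^2\equiv\frac{C}{C_0^2L}\Big\{1+\sum_{j\ge0}(4/9)^j\Big\}.
\]
The martingale $\sum_jg_j^T\xi_j''$ is thus sub-Gaussian with variance proxy $\kappa^2$. For a large constant $C_0$, the likelihood ratio exceeds $2$ with probability at most $\exp(-c/\kappa^2)\le N^{-4}$. Hence $Q_z$ satisfies the condition of Lemma \ref{lem:dec} with $\eta=N^{-4}$.

On $\cE$, \eqref{eq:A3} gives $\nm{\vartheta-\tc}\le Cr+\tau\sum_k(3/4)^{k_0-k}\nm{\xi_k}$. Consequently, on $\cE$,
\begin{equation}\label{eq:C3}
\E[\nm{\vartheta-\tc}^2\mid Z]\le Cr^2,\qquad\E[\nm{t_h-S_h(\ts)}^2\mid Z]\le Ca^2 .
\end{equation}
Moreover, $\vartheta$ and $(t_h)$ are independent given $Z$.

\emph{Step 4: decoupling.} Let $\bar s_i\equiv s_i-\E[s_i]$. For $o=(\vartheta,t_1,\dots,t_H)$, put
\[
F_{hi}(o,\omega_{hi})\equiv w^TD\Psi(t_h)\{\bar s_i(\vartheta,\omega_{hi})-\bar s_i(\ts,\omega_{hi})\}.
\]
These functions are centered and bounded by $M=C\sqrt{pL}$. By Assumption \ref{C}.2, $\mathcal D\le C$ and
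\[
\mathcal D(o,o')\le C\nm{\vartheta-\vartheta'}+C\nm{\vartheta-\ts}\,\ave_h(\nm{t_h-t_h'}+a),\qquad\mathcal V(o)\le C(\nm{\vartheta-\ts}+a).
\]
By \eqref{eq:C0} and \eqref{eq:C3}, we have $\E[\mathcal D(O,O')^2]\le C\{r^2+a^2r+\Pr(\cE^c)\}\le Cr^2$ and $\E[\mathcal V(O)]\le C\sqrt r$. The average of the $F_{hi}$ is
\[
\bar F(o)\equiv\ave_hw^TD\Psi(t_h)\{W_h(\vartheta)-W_h(\ts)\},
\]
and Lemma \ref{lem:dec} yields $Q_Z(\bar F)=\Op(r+r^{1/4}N^{-1/2})$.

Finally, we compare $\bar F(O)$ with $U$. On $\cE$,
\[
|\bar F(O)-U|\le C(\nm{\vartheta-\ts}+a)\,\ave_h(\nm{t_h-S_h(\ts)}+a)+\big|\ave_hw^TA_h\{W_h(\vartheta)-W_h(\tc)\}\big| .
\]
Since $\nm{A_h-D\Psi(m(\ts))}\le C\sqrt a$ on $\cE$, \eqref{eq:A1} bounds the last term by $C(\nm{\vartheta-\tc}+r)$. By \eqref{eq:C3}, $|Q_Z(\bar F)-U|\le C(a\nm\Delta+r)$ on $\cE$, and this is $\Op(r)$. Thus $U=\Op(r+r^{1/4}N^{-1/2})$, and \eqref{eq:C2} completes the proof. All the constants depend only on $K$. \hfill\qedsymbol

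\section{Proof of Theorem \ref{thm:normal}}\label{app:normal}

In both cases $r=o(n^{-1/2})$. We first construct $\ts$, depending only on $\omega_0$, such that
\begin{equation}\label{eq:D1}
\nm{\ts-\theta_0}=\op(1),\quad \nm{\pi(\ts)-\hat\pi_0}=\op(n^{-1/2}),\quad u^T(\ts-\theta_0)=\lambda(\theta_0)^TW_0(\theta_0)+\op(n^{-1/2}).
\end{equation}

In case (i), take $\ts\equiv\theta_0+J(\theta_0)^{-1}\delta$. The first and third statements are immediate. For the second,
\[
\pi(\ts)-\hat\pi_0=\{\pi(\ts)-\pi_\infty(\ts)\}+\{\pi_\infty(\ts)-\pi_\infty(\theta_0)-\delta\}-\{\hat\pi_0-\pi_\infty(\theta_0)-\delta\}.
\]
Each term is a Taylor remainder or the mean of one, and is $\Op(p/n+a^2)$.

In case (ii), let $v_0\equiv\hat\pi_0-\pi(\theta_0)$ and $\ts\equiv\theta_0+v_0-\{d(\theta_0+\delta)-d(\theta_0)\}$. Taylor's formula gives $\nm{d(\theta_0)}\le Ca$ and $\nm{v_0-\delta}=\Op(a)$, so that $\nm{\ts-\theta_0-\delta}=\Op(a)$. By Assumption \ref{D},
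\[
\pi(\ts)-\hat\pi_0=d(\ts)-d(\theta_0+\delta)=\Op(a^2),\qquad u^T(\ts-\theta_0)=u^Tv_0+\op(n^{-1/2}).
\]
By \eqref{eq:C1}, $u^Tv_0=u^T\delta+\op(n^{-1/2})$. This proves \eqref{eq:D1}.

Parts 2 and 3 of Proposition \ref{prop:IB} now give the existence of a JIE and the statement on the IB. Consistency follows from \eqref{eq:A4} and \eqref{eq:C0}. Applying Proposition \ref{prop:err} conditionally on $\omega_0$, we obtain
\[
u^T(\hat\theta-\ts)=-\lambda(\ts)^T\bar W(\ts)+\op(n^{-1/2}).
\]
Given $\omega_0$, the difference $\lambda(\ts)^T\bar W(\ts)-\lambda(\theta_0)^T\bar W(\theta_0)$ is centered, with variance at most $C(\nm{\ts-\theta_0}+a)/N$. Hence
\[
u^T(\hat\theta-\theta_0)=\lambda(\theta_0)^T\{W_0(\theta_0)-\bar W(\theta_0)\}+\op(n^{-1/2}).
\]
The leading term has variance $(1+1/H)\sigma_u^2/n$. It is a sum of independent centered terms bounded by $C\sqrt{pL}/n=o(n^{-1/2})$, so Lindeberg's theorem gives \eqref{eq:clt}. \hfill\qedsymbol

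\medskip
For Remark \ref{rem:one}, note that $\tilde\theta^{(1)}-\theta_0=v_0-\{d(\hat\pi_0)-d(\theta_0)\}-\bar v(\hat\pi_0)$ with probability tending to one. As $\hat\pi_0=\theta_0+\delta+\Op(a)$, Assumption \ref{D} makes the middle term negligible in the direction $u$. As $\hat\pi_0$ is independent of the simulation seeds, \eqref{eq:C1} and the variance bound above give the same leading term, for every $H$.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

Let $\bar\varepsilon_h,\bar\xi_h,\bar\zeta_h$ be the means within sample $h$, and let a dot denote their average over $h\ge1$. The first two parts of Assumption \ref{C} are immediate. For the third, $W_h(\theta)=(\bar\varepsilon_h-\gamma^T\bar\xi_h,\bar\xi_h,\bar\zeta_h)$ is affine in $\theta$. By Hoeffding's inequality, with probability at least $1-N^{-2}$, all the sample means have norm at most $C\sqrt a$ and $\nm{\bar\xi_\bullet}\le C\sqrt b$. The four required bounds follow.

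The derivatives of $\Psi$ of orders one to four are bounded. The function $\pi_\infty(\theta)$ equals $(\alpha+\nm\gamma^2,\gamma)$ for $\phi_1$ and $\theta$ for $\phi_2$. Assumption \ref{B} follows, and Remark \ref{rem:D} gives Assumption \ref{D} for $\phi_2$. In both cases $\sigma_u=1$.

The matching equation has exactly one solution in $\R^p$, namely $\hat\gamma=\bar\xi_0-\bar\xi_\bullet$ and
\begin{equation}\label{eq:exact}
\hat\alpha=\bar\varepsilon_0-\bar\varepsilon_\bullet+\hat\gamma^T\bar\xi_\bullet+\phi(\bar\xi_0,\bar\zeta_0)-\ave_h\phi(\hat\gamma+\bar\xi_h,\bar\zeta_h).
\end{equation}
On the event above it lies in $\Theta$, and $\chi$ acts as the identity. With $\kappa\equiv(p-1)/n$, the variables
\[
\hat\gamma^T\bar\xi_\bullet,\quad\nm{\bar\xi_0}^2,\quad\nm{\bar\zeta_h}^2,\quad\nm{\hat\gamma+\bar\xi_h}^2\ \ (h\ge1)
\qquad\text{have means}\qquad-\kappa/H,\quad\kappa,\quad\kappa,\quad(2-1/H)\kappa ,
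\]
and $\nm{\bar\zeta_0}^2$ has mean $\kappa$. Each is a sum over $p-1$ independent coordinates and has variance at most $Cp/n^2$. Substituting in \eqref{eq:exact} gives
\[
\hat\alpha=\bar\varepsilon_0-\bar\varepsilon_\bullet-\beta_n+\Op(\sqrt p/n),
\]
and the central limit theorem gives the stated limit. Thus \eqref{eq:clt} is equivalent to $\sqrt n\beta_n\to0$. For $\phi_2$ we have $\max(\kappa/H,\kappa^2)\le\beta_n\le\kappa/H+\kappa^2$, which gives the last claim. \hfill\qedsymbol

\section{Proof of Proposition \ref{prop:verify}}\label{app:verify}

We use the notation $\Delta f$ and $x$ of Appendix \ref{app:IB}.

\emph{Step 1: the instruments.} Consider $N'\ge n$ independent vectors with the sub-Gaussian bound of case 1. For fixed $w$ and $I$, Markov's inequality gives $\Pr\{\sum_I(w^Tz_i)^2>K(|I|\log2+t)\}\le{\rm e}^{-t}$. Take a union bound over all $I$ and over a $1/2$-net of the sphere with at most $5^q$ points. This gives \eqref{eq:X}, with $N'$ in place of $n$ and a larger $K$, with probability at least $1-N'^{-2}$. In case 1 we apply this to all $N$ instruments. In both cases we may therefore use
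\begin{equation}\label{eq:F1}
\sum_{i\in I}(w^Tz_i)^2\le C_1(p+|I|L).
\end{equation}
Let $M\equiv C_2\sqrt L$, with $C_2^2\ge2C_1$ large, and let $I_w\equiv\{i:|w^Tz_i|>M\}$. By \eqref{eq:F1},
\begin{equation}\label{eq:F2}
|I_w|\le p/L,\qquad\sum_{I_w}|w^Tz_i|\le\sum_{I_w}(w^Tz_i)^2\le Cp .
\end{equation}

\emph{Step 2: parts 1 and 2 of Assumption \ref{C}.} In case 1 these are immediate. In case 2 they follow from \eqref{eq:X}, the Cauchy--Schwarz inequality and the bound
\begin{equation}\label{eq:F3}
\frac1n\sum_i(w^Tz_i)^2\min\{1,|x_i^T(\theta-\theta')|\}\le C\varpi(x),\qquad\theta,\theta'\in\R^p .
\end{equation}
To prove \eqref{eq:F3}, let $\ell_k\equiv C\{p/k+\log({\rm e}n/k)\}^{1/2}$. By \eqref{eq:X}, the $k$-th largest of the $|w^Tz_i|$ is at most $\ell_k$, and the $k$-th largest of the $|x_i^T(\theta-\theta')|$ is at most $\ell_kx$. Rearranging both sequences in decreasing order can only increase the sum. The first $p$ terms then contribute at most $CpL$, and the others at most $x\sum_{k>p}\ell_k^3\le Cnx$. The whole sum is also at most $x\sum_k\ell_k^3\le C(p^{3/2}+n)x\le Cnx/\sqrt a$, because $a\le n^{-1/4}$. This proves \eqref{eq:F3}.

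\emph{Step 3: bounded summands.} Let $\varphi_i(\theta)$ be $y_i(\theta)$ or $w^Tz_i1\{|w^Tz_i|\le M\}y_i(\theta)$, with $w$ in the net of the sphere. Let the index run over one sample ($N'=n$, $b'=a$) or over all samples ($N'=N$, $b'=b$). Then $|\Delta\varphi_i|\le M$, and the average of the $\E|\Delta\varphi_i|$ is at most $Cx$.

Cover $\Theta$ by $\exp(CpL)$ balls of radius $n^{-C}$, so small that the expected oscillation of $\varphi_i$ on each ball is at most $1/N$. Apply Bernstein's inequality to these oscillations, and to $\Delta\varphi_i$ and $|\Delta\varphi_i|$ at pairs of centers. Take each failure probability to be $\exp(-C'pL)$ with $C'$ large. With probability at least $1-N^{-2}$, for all these choices and all $\theta,\theta'$,
\begin{equation}\label{eq:F4}
\Big|\frac1{N'}\sum_i(\Delta\varphi_i-\E[\Delta\varphi_i])\Big|\le C\sqrt{b'(x+b')},\qquad\frac1{N'}\sum_i|\Delta\varphi_i|\le C(x+b').
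\end{equation}

\emph{Step 4: the remaining summands.} In case 1, the indices with $|w^Tz_i|>M$ contribute at most $Cp/N'$ by \eqref{eq:F2}, and the mean of their contribution is at most $1/N$ for $C_2$ large. In case 2, their centered contribution to a single sample is at most $Cp/n$.

For the average over samples in case 2, let $\mathbb G_i$ be the centered empirical distribution function of the $H$ seeds of row $i$. Apply Bernstein's inequality on a grid of mesh $1/H$ and use monotonicity. With probability at least $1-N^{-2}$, this gives $|\mathbb G_i(t)-\mathbb G_i(t')|\le C\{(|t-t'|L/H)^{1/2}+L/H\}$ for all $i,t,t'$. By \eqref{eq:X} and \eqref{eq:F2}, $\sum_{I_w}|x_i^T(\theta-\theta')|\le Cpx$. The rows in $I_w$ therefore contribute at most
\[
\frac Cn\sum_{I_w}|w^Tz_i|\Big\{\Big(\frac{|x_i^T(\theta-\theta')|L}{H}\Big)^{1/2}+\frac LH\Big\}\le\frac{Cp}{n}\Big\{\Big(\frac{xL}H\Big)^{1/2}+\frac LH\Big\}\le C\sqrt{b(x+b)} .
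\]
In both cases we conclude that $\nm{\Delta\bar W}\le C\sqrt{b(x+b)}$ and $\nm{\Delta W_h}\le C\sqrt{a(x+a)}\le C(x+a)$. Each $w^TW_h(\theta_0)$ is sub-Gaussian with variance proxy $C/n$. A union bound and the increment bound thus give $\nm{W_h(\theta)}\le C\sqrt a$ for all $\theta$ and $h$.

\emph{Step 5: the last bound.} Let $k_h\equiv\sum_i|\Delta y_i|$ in sample $h$. Since $|\Delta y_i|\le1$, the sum $\sum_i(w^Tz_i)^2|\Delta y_i|$ is at most the sum of the $\lceil k_h\rceil$ largest values of $(w^Tz_i)^2$. By \eqref{eq:F1} and the Cauchy--Schwarz inequality,
\[
\nm{\Delta S_h}\le\frac Cn\sqrt{k_h(p+k_h)L}\le C\Big(\sqrt{ak_h/n}+Lk_h/n\Big).
\]
By \eqref{eq:F4}, $\ave_hk_h/n\le C(x+b)$. Jensen's inequality and $\nm{\Delta m}\le Cx$ complete the proof. \hfill\qedsymbol

\section{Proof of Theorem \ref{thm:logit}}\label{app:logit}

Assumption \ref{C} holds by Proposition \ref{prop:verify}. We verify Assumptions \ref{B} and \ref{D}. Theorem \ref{thm:normal} then applies with $\sigma_u^2=u^T\cI(\theta_0)^{-1}u$, and consistency allows us to replace $\theta_0$ by $\hat\theta$ in this variance. Let $X$ be the design matrix. By \eqref{eq:X}, $\nm{x_i}^2\le CpL$ and $\nm X\le C\sqrt n$, so that
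\begin{equation}\label{eq:G0}
\Big\lVert\frac1n\sum_ix_it_i\Big\rVert\le C\Big(\frac1n\sum_it_i^2\Big)^{1/2}\qquad\text{for all }t\in\R^n .
\end{equation}

\emph{Step 1: Assumption \ref{B}.} Here $m(\beta)=n^{-1}\sum_ix_i\mu(x_i^T\beta)$ and $Dm=\cI$, which has modulus $C\varpi$ on $\R^p$ by \eqref{eq:F3}. If $\nm\beta\le C$, at most $Cn/t^2$ rows have $|x_i^T\beta|>t$. For a large constant $t$, these rows contribute at most $n/(2K)$ to $\sum_i(w^Tx_i)^2$, by \eqref{eq:X}. The smallest eigenvalue of $\cI(\beta)$ is therefore at least $\mu'(t)/(2K)$.

The set $\cS\equiv\{X^Ty/n:y\in[0,1]^n\}$ is convex and bounded by $C$, and $\Psi$ is the inverse of $\psi\equiv m+\nabla P$. If $\beta\in\Psi(\cS)$, then $\nm{\nabla P(\beta)}\le C$, and so $\nm\beta\le C$. Thus $D\Psi=(D\psi\circ\Psi)^{-1}$ is bounded and has modulus $C\varpi$ on $\cS$. Finally, $\Psi(m(\theta))=\theta$ on $\Theta$, and $D\Psi(m(\theta))=\cI(\theta)^{-1}$.

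\emph{Step 2: the bias.} For $\eta\in\R^n$, let $\cI_\eta\equiv n^{-1}\sum_i\mu'(\eta_i)x_ix_i^T$, $h_i(\eta)\equiv x_i^T\cI_\eta^{-1}x_i/n$ and
\[
\Phi(\eta)\equiv-\frac1{2n}\,\cI_\eta^{-1}\sum_ix_i\,\mu''(\eta_i)\,h_i(\eta).
\]
This is the first-order bias of \citet{CM91}. We show that, uniformly on $\Theta$,
\begin{equation}\label{eq:G1}
\nm{d(\theta)-\Phi(X\theta)}\le Ca^2 .
\end{equation}
Fix $\theta$, put $\eta=X\theta$, and drop $\theta$ and $h$ from $S$, $W$ and $\cI$. Write $\hat\beta\equiv\Psi(S)=\theta+\delta+\rho$ with $\delta\equiv\cI^{-1}W$, so that $d(\theta)=\E[\rho]$. The coordinates of $W$ are sub-Gaussian with variance proxy $C/n$. Hence $\E\nm W^4\le Ca^2$ and $\E\nm\rho^2\le Ca^2$. The penalty is active only if $\nm W\ge c$, which has probability at most $Ca^2$.

The variable $\delta_i\equiv x_i^T\delta$ is a linear form in the centered responses. Both its largest coefficient and the sum of its squared coefficients are at most $CpL/n$. Thus
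\[
\E[\delta_i]=0,\qquad\E[\delta_i^2]=h_i(\eta)\le Ca,\qquad|\E[\delta_i^3]|+\E[\delta_i^4]\le Ca^2 .
\]
Take expectations in $\psi(\hat\beta)=m(\theta)+W$, and expand $m$ around $\theta+\delta$:
\begin{equation}\label{eq:G2}
0=\E[m(\theta+\delta)-m(\theta)]+\cI\,d(\theta)+\E[\{Dm(\theta+\delta)-\cI\}\rho]+\cO(a^2).
\end{equation}
By Taylor's formula in each row and \eqref{eq:G0}, the first term is $-\cI\,\Phi(\eta)+\cO(a^2)$. The third term equals
\[
\frac1n\sum_ix_i\,\E\big[\{\mu''(\eta_i)\delta_i+\cO(\delta_i^2)\}\,x_i^T\rho\big].
\]
The terms in $\delta_i^2$ contribute $\cO(a^2)$, by \eqref{eq:G0} and the Cauchy--Schwarz inequality. With $\Gamma\equiv\E[\rho\delta^T]$ we have $\E[\delta_i\,x_i^T\rho]=x_i^T\Gamma x_i$. By \eqref{eq:G0}, the other terms contribute at most $C\sqrt{pL}\,\nm\Gamma_F$, where $\nm\cdot_F$ is the Frobenius norm.

It remains to bound $\nm\Gamma_F$. We have $\E[D\psi(\hat\beta)]=\E[Dm(\theta+\delta)]+\cO(a)=\cI+\cO(a)$ and $\E\nm{D\psi(\hat\beta)-\cI}^2\le Ca$. Expanding the matrix inverse gives $\E[D\Psi(S)]=\cI^{-1}+\cO(a)$. Let $B_j$ be the expected average of $D\Psi$ over the segment that joins the values of $S$ at $y_j=0$ and $y_j=1$. This segment contains $S$ and has length at most $Ca$, so $B_j=\cI^{-1}+\cO(a)$ as well. Since $\var(y_j)=\mu'(\eta_j)$,
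\[
\gamma_j\equiv\E[\rho\{y_j-\mu(\eta_j)\}]=\mu'(\eta_j)(B_j-\cI^{-1})x_j/n,\qquad\nm{\gamma_j}\le Ca\sqrt{pL}/n .
\]
As $\Gamma=n^{-1}\sum_j\gamma_jx_j^T\cI^{-1}$, we get $\nm\Gamma_F\le Cn^{-1}\nm X(\sum_j\nm{\gamma_j}^2)^{1/2}\le Ca\sqrt{pL}/n$. The third term of \eqref{eq:G2} is therefore $\cO(a^2)$, and \eqref{eq:G1} follows.

\emph{Step 3: Assumption \ref{D}.} Between two points of $\Theta$ at distance $x$, the matrix $\cI^{-1}$ changes by at most $C(x+a)$, and each $h_i$ by at most $Ca(x+a)$. As $\mu''$ is Lipschitz and $h_i\le Ca$, \eqref{eq:G0} gives
\begin{equation}\label{eq:G3}
\nm{\Phi(X\theta)-\Phi(X\theta')}\le Ca(\nm{\theta-\theta'}+a).
\end{equation}
With \eqref{eq:G1}, this is the first inequality of Assumption \ref{D}.

Let $\eta_0\equiv X\theta_0$. If $\nm{\eta-\eta_0}_\infty\le1$, then $\cI_\eta\succeq{\rm e}^{-1}\cI_{\eta_0}$. On this set, for $k\le2$, the $k$-th derivatives of $\cI_\eta^{-1}$, $\mu''(\eta_i)$ and $h_i(\eta)/a$ in a direction $t\in\R^n$ are $\cO(\nm t_\infty^k)$. Hence there is a non-random $g\in\R^p$ such that
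\begin{equation}\label{eq:G4}
u^T\{\Phi(\eta_0+X\Delta)-\Phi(\eta_0)\}=g^T\Delta+\cO(a\nm{X\Delta}_\infty^2)\qquad\text{whenever }\nm{X\Delta}_\infty\le1 .
\end{equation}
First take $\Delta$ of norm $n^{-1/2}$ in the direction of $g$. Then $\nm{X\Delta}_\infty^2\le Ca$, and \eqref{eq:G3} gives $n^{-1/2}\nm g\le C(an^{-1/2}+a^2)$. Next take $\Delta=\delta$, computed at $\theta_0$. Hoeffding's inequality gives $\nm{X\delta}_\infty^2=\Op(pL^2/n)=\Op(a)$, and $g^T\delta=\Op(n^{-1/2}\nm g)$. By \eqref{eq:G1} and \eqref{eq:G4},
\[
u^T\{d(\theta_0+\delta)-d(\theta_0)\}=\Op(a^2+an^{-1/2}),
\]
which completes the proof. \hfill\qedsymbol

\begin{thebibliography}{99}
\footnotesize
\bibitem[Avella-Medina et~al.(2023)]{ABL23} M. Avella-Medina, C. Bradshaw and P.-L. Loh. Differentially private inference via noisy optimization. \emph{Annals of Statistics}, 51, 2023.
\bibitem[Bassily et~al.(2016)]{BNS16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. In \emph{Proceedings of STOC}, 2016.
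\bibitem[Boucheron et~al.(2013)]{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bruins et~al.(2018)]{BDKS18} M. Bruins, J. A. Duffy, M. P. Keane and A. A. Smith. Generalized indirect inference for discrete choice models. \emph{Journal of Econometrics}, 205, 2018.
\bibitem[Chang and Kuchibhotla(2026)]{CK26} W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.
\bibitem[Chen et~al.(2022)]{CSA22} Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825, 2022.
\bibitem[Cordeiro and McCullagh(1991)]{CM91} G. M. Cordeiro and P. McCullagh. Bias correction in generalized linear models. \emph{Journal of the Royal Statistical Society B}, 53, 1991.
\bibitem[Dwork et~al.(2015)]{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{Proceedings of STOC}, 2015.
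\bibitem[Dwork and Roth(2014)]{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.
\bibitem[Forneron(2023)]{Fo23} J.-J. Forneron. Noisy, non-smooth, non-convex estimation of moment condition models. arXiv:2301.07196, 2023.
\bibitem[Gouri\'eroux et~al.(1993)]{GMR93} C. Gouri\'eroux, A. Monfort and E. Renault. Indirect inference. \emph{Journal of Applied Econometrics}, 8, 1993.
\bibitem[Gouri\'eroux et~al.(2000)]{GRT00} C. Gouri\'eroux, E. Renault and N. Touzi. Calibration by simulation for small sample bias correction. In \emph{Simulation-based Inference in Econometrics}. Cambridge University Press, 2000.
\bibitem[Guerrier et~al.(2018)]{GKOV18} S. Guerrier, M. Karemera, S. Orso and M.-P. Victoria-Feser. On the properties of simulation-based estimators in high dimensions. arXiv:1810.04443, 2018.
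\bibitem[Guerrier et~al.(2019)]{GDMV19} S. Guerrier, E. Dupuis-Lozeron, Y. Ma and M.-P. Victoria-Feser. Simulation-based bias correction methods for complex models. \emph{Journal of the American Statistical Association}, 114, 2019.
\bibitem[He et~al.(2023)]{HPTZ23} X. He, X. Pan, K. M. Tan and W.-X. Zhou. Smoothed quantile regression with large-scale inference. \emph{Journal of Econometrics}, 232, 2023.
\bibitem[He and Shao(2000)]{HS00} X. He and Q.-M. Shao. On parameters of increasing dimensions. \emph{Journal of Multivariate Analysis}, 73, 2000.
\bibitem[Koltchinskii(2022)]{Ko22} V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Annals of Statistics}, 50, 2022.
\bibitem[Kristensen and Salani\'e(2017)]{KS17} D. Kristensen and B. Salani\'e. Higher-order properties of approximate estimators. \emph{Journal of Econometrics}, 198, 2017.
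\bibitem[Kuk(1995)]{Ku95} A. Y. C. Kuk. Asymptotically unbiased estimation in generalized linear models with random effects. \emph{Journal of the Royal Statistical Society B}, 57, 1995.
\bibitem[Lin et~al.(2024)]{LSMDW24} L. Lin, F. Su, W. Mou, P. Ding and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.
\bibitem[McFadden(1989)]{Mc89} D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. \emph{Econometrica}, 57, 1989.
\bibitem[Pakes and Pollard(1989)]{PP89} A. Pakes and D. Pollard. Simulation and the asymptotics of optimization estimators. \emph{Econometrica}, 57, 1989.
\bibitem[Portnoy(1988)]{Po88} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics}, 16, 1988.
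\bibitem[Sur and Cand\`es(2019)]{SC19} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proceedings of the National Academy of Sciences}, 116, 2019.
\bibitem[Welsh(1989)]{We89} A. H. Welsh. On M-processes and M-estimation. \emph{Annals of Statistics}, 17, 1989.
\bibitem[Zhang et~al.(2022)]{ZMO22} Y. Zhang, Y. Ma, S. Orso, M. Karemera, M.-P. Victoria-Feser and S. Guerrier. Just identified indirect inference estimator: accurate inference through bias correction. arXiv:2204.07907, 2022.
\end{thebibliography}

\end{document}
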